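\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\Tri}{\mathcal T}
\newcommand{\Pol}{\mathbb P}
\newcommand{\oml}{\Omega^\ell}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\newcommand{\ED}{\mathcal E_D}
\newcommand{\Nz}{\mathcal N_z}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rot}{rot}

\begin{document}

\title[BDDC and FETI-DP on arbitrary meshes]{BDDC and FETI-DP for Planar Virtual Elements on Arbitrary Meshes of Convex Subdomains}
\author{Claude}
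\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze BDDC and FETI-DP preconditioners for scalar diffusion problems in the plane, discretized by virtual elements of order $k$ that satisfy the usual stability bounds. The subdomains are convex and shape regular and carry one coefficient each. No condition is imposed on the shape or size of the elements inside them. With a new scaling and a bounded number of primal constraints per subdomain, the condition number is bounded independently of the mesh, of the coefficient jumps and, if the stability constants are, of $k$. With corner constraints alone it is $O(1+\log(Hk^2/h))$. The same holds for Lagrange elements on arbitrary triangulations, with constants depending on $k$. For $k=1$ the standard deluxe scaling gives $O(H/h)$, and this order is sharp.
\end{abstract}

\section{Introduction}

The virtual element method (VEM) \cite{basic} is most useful on meshes that are hard to control, such as those produced by cutting, gluing or agglomeration. The theory of its solvers, on the other hand, is inherited from finite elements \cite{TW} and presupposes good meshes. Bertoluzza, Pennacchio and Prada \cite{BPP} proved that the BDDC \cite{Doh} and FETI-DP \cite{Far} preconditioners for VEM have condition number $O((1+\log(Hk^2/h))^2)$ on quasi-uniform tessellations into star-shaped polygons without short edges. Here $H$ is the subdomain size, $h$ the mesh size and $k$ the order. They organized their proof so that it would depend as little as possible on the tessellation inside the subdomains. One step still does: the stable lifting of discrete traces. This step is false on general meshes, where the local Schur complements can be arbitrarily larger than the $H^{1/2}$ seminorm.

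Later work covers three dimensions \cite{BPP3} and overlapping methods \cite{Calvo}, and there are bounds for irregular subdomains \cite{KRW} and for overlapping methods with high order finite elements \cite{BKLW}. All of these assume regular elements. Degenerate elements have been treated when they have tensor product structure \cite{TV} or are isolated \cite{DLL}. FETI-DP was also observed to perform well on Voronoi meshes cut by an unrelated coarse grid \cite{PBPL}. We know of no bound that holds on all meshes.

In this paper we show that, in the plane, the geometric assumptions on the elements can be removed altogether. We assume that the subdomains are convex, shape regular polygons, each with its own coefficient, and that the local forms are stable (Assumptions \ref{ass:forms} and \ref{ass:sub}). We replace the usual averaging on each side of a subdomain by an averaging on the star of sides that meet at each corner. For both preconditioners we then obtain
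\[
\kappa\le C\,(1+\log(Hk^2/h))\quad\text{with corner constraints},\qquad \kappa\le C\quad\text{with a few more},
\]
see Theorem \ref{thm:main}. Here $h$ refers only to the boundary edges that touch a corner. The constant $C$ depends on the shape of the subdomains and on the stability constants, and on nothing else. The result also covers Lagrange elements on any triangulation, with $C$ depending on $k$, and it yields a two-level Schwarz method with the same robustness when the coefficients are quasi-monotone.

A change of scaling is necessary. For $k=1$ we prove that the deluxe scaling \cite{DW} gives $\kappa\le CH/h$ on every mesh, and that no scaling acting side by side does better in the worst case. We also show that the Schwarz bound fails for slightly jagged interfaces, for unscaled stabilizations and in three dimensions, unless the coarse space has the size of the interface.

The proof does not compare the Schur complement with any Sobolev norm from above. Instead we construct a substitute for multiplication by a coarse hat function, which preserves the discrete space and is bounded in energy on every mesh (Theorem \ref{thm:split}). The construction adapts several classical ideas:
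\begin{itemize}
\item Tutte's embedding theorem \cite{Tutte,Fl1}, with mean value weights \cite{Fl2};
\item the integral identity behind Bernstein's estimate for saddle surfaces \cite{Bern} and behind $H^2$ regularity on convex domains \cite{Gr};
\item its weighted forms, as in the inequalities of Brascamp and Lieb \cite{BL} and of Bobkov and Ledoux \cite{BoL};
\item the Koszul operator of finite element exterior calculus \cite{AFW}.
\end{itemize}
Local spaces attached to corners go back to Smith \cite{Smith}, and the selection of constraints by local eigenproblems to Mandel and Soused\'ik \cite{MS2}.

Section \ref{sec:vem} describes the discretization and Section \ref{sec:dd} the preconditioners. They are analyzed in Section \ref{sec:an} and put in algebraic form in Section \ref{sec:alg}. Section \ref{sec:ex} contains the counterexamples.

\section{The virtual element method (VEM)}\label{sec:vem}

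We write $\|\cdot\|_s$ and $|\cdot|_s$ for Sobolev norms and seminorms, scaled as in \cite{BPP} so that they are invariant under dilations. The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
on a polygon $\Omega\subset\mathbb R^2$. Let $\Th$ be \emph{any} finite edge-to-edge tessellation of $\Omega$ into simple polygons; flat angles are allowed. For $K\in\Th$, let $\mathbb B_k(\partial K)$ be the continuous functions on $\partial K$ that belong to $\Pol_k$ on each edge. The local virtual element space is
\[
V^{K,k}=\{v\in H^1(K):\ v|_{\partial K}\in\mathbb B_k(\partial K),\ \Delta v\in\Pol_{k-2}\},
\]
but any finite dimensional local space with the same traces that contains the constants will do. These spaces are assembled into $V_h\subset H^1_0(\Omega)$. The discrete form is $a_h=\sum_Ka_h^K$, where $a_h^K$ is symmetric, positive semidefinite, and has the constants as its kernel. Substructuring sees only the condensed forms
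\[
\hat a^K(g)=\min\{a_h^K(v,v):\ v|_{\partial K}=g\},\qquad g\in\mathbb B_k(\partial K).
\]

\begin{assumption}\label{ass:forms}
There are constants $0<c_0\le c_1$ and, for each $K$, a coefficient $\rho_K>0$ and a space $X_K$ such that
\[
c_0\,\rho_K\,b^K(g)\le\hat a^K(g)\le c_1\,\rho_K\,b^K(g),\qquad b^K(g)=\min\{|u|_{1,K}^2:\ u\in X_K,\ u|_{\partial K}=g\}.
\]
The space $X_K$ is either $H^1(K)$ (\emph{virtual type}), or the continuous piecewise $\Pol_k$ functions on some triangulation of $K$ with no new vertices on $\partial K$ (\emph{Lagrange type}).
\end{assumption}

The usual stability condition $c_0\rho_K|v|_{1,K}^2\le a_h^K(v,v)\le c_1\rho_K|v|^2_{1,K}$ on $V^{K,k}$, which is also assumed in \cite{BPP}, gives the virtual type, because $V^{K,k}$ contains the harmonic extensions. For a given stabilization $c_1/c_0$ may depend on $k$ and on the elements, and our bounds inherit that dependence. Lagrange finite elements satisfy the assumption on every triangle, with $c_0=c_1=1$. So does the simplest stabilization on arbitrarily stretched polygons, once it is scaled by the aspect ratio.

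\begin{proposition}\label{prop:scaled}
Let $k=1$, and let $K$, of diameter $h_K$ and with vertices $x_i$, be an affine image of a polygon $\hat K$ of unit diameter. Assume that $\hat K$ is star-shaped with respect to a ball of radius $\gamma_0$ and that its vertices are $\gamma_0$-separated. Let $\Pi v\in\Pol_1$ have the same mean gradient and the same vertex average as $v$. Then
\[
a_h^K(v,v)=\rho_K|K|\,|\nabla\Pi v|^2+\rho_K\frac{h_K^2}{|K|}\sum_i(v-\Pi v)(x_i)^2
\]
is of Lagrange type, with constants depending only on $\gamma_0$.
\end{proposition}

\begin{proof}
All extensions of $g$ have mean gradient $\nabla\Pi g$. Hence $b^K(g)=|K||\nabla\Pi g|^2+b^K(g-\Pi g)$, and we may assume $\Pi g=0$. On $\hat K$ the energy reads $\int\lambda|\partial_du|^2+\lambda^{-1}|\partial_{d^\perp}u|^2$, for a unit vector $d$ and a number $\lambda\ge1$ comparable to $h_K^2/|K|$. Join the vertices of $\hat K$ to a point in the inner half of the ball, chosen at distance at least $c(\gamma_0)$ from the lines through the vertices parallel to $d$. This fan is shape regular, which gives $b^K(g)\le C\lambda\sum g(x_i)^2$.

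No spoke is nearly parallel to $d$, and the jump of $\nabla u$ across a spoke is normal to it. This jump is therefore controlled by the jump of $\partial_du$. Since the mean gradient and the vertex average vanish, $\sum g(x_i)^2\le C\|\partial_du\|_0^2$.
\end{proof}

\section{Domain decomposition for the virtual element method}\label{sec:dd}

We split $\Omega$ into nonoverlapping subdomains $\oml$ of diameter $H_\ell$, each a union of elements. We speak of the \emph{sides} and \emph{corners} of the subdomains, and of the edges and vertices of the elements.

\begin{assumption}\label{ass:sub}
There is $\gamma>0$ such that:
\begin{enumerate}[(i)]
\item each $\oml$ is a convex polygon with sides of length at least $\gamma H_\ell$ and angles in $[\gamma,\pi-\gamma]$;
\item the closures of two subdomains are disjoint, or meet in a common corner or a common side;
\item $\rho_K=\rho_\ell$ for all $K\subset\oml$.
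\end{enumerate}
\end{assumption}

The numbers $\rho_\ell>0$ are arbitrary. Moderate variations of $\rho$ inside a subdomain are absorbed in $c_0$ and $c_1$. A mesh that does not resolve the subdomains can be cut along their sides, as in \cite{PBPL}, whatever the shape of the pieces, provided the forms on the pieces satisfy Assumption \ref{ass:forms}.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\gamma$, $c_0$ and $c_1$. \emph{If some element is of Lagrange type, $C$ may also depend on $k$.} Let $h_\ell$ be the length of the shortest edge on $\partial\oml$ that touches a corner of $\oml$, and set $H/h=\max_\ell H_\ell/h_\ell$. For a corner $z$, possibly on $\partial\Omega$, let $\Nz$ be the set of indices of the subdomains that meet at $z$, and let $n_z=\#\Nz$. Both $n_z$ and the number of corners of a subdomain are at most $2\pi/\gamma$.

Let $W^\ell$ be the continuous functions on $\partial\oml$ that belong to $\Pol_k$ on each edge. Let $s^\ell$ be the Schur complement on $W^\ell$ of $\sum_{K\subset\oml}a_h^K$; we abbreviate $s^\ell(g,g)$ to $s^\ell(g)$. By Assumption \ref{ass:forms},
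\begin{equation}\label{eq:X}
\begin{gathered}
s^\ell(g)\simeq\rho_\ell\min\{|u|_{1,\oml}^2:\ u\in X^\ell,\ u|_{\partial\oml}=g\},\\
X^\ell=\{u\in H^1(\oml):\ u|_K\in X_K,\ u|_{\partial K}\in\mathbb B_k(\partial K)\ \text{ for all }K\subset\oml\}.
\end{gathered}
\end{equation}
In particular $\rho_\ell|g|_{1/2}^2\lesssim s^\ell(g)$. The reverse inequality does not hold.

Let $\tW$ consist of those $w=(w^\ell)\in\prod W^\ell$ that vanish on $\partial\Omega$ and are single valued at the corners. Let $\hW\subset\tW$ consist of those that are single valued everywhere. The form $s=\sum s^\ell$ is a scalar product on $\tW$.

\subsection*{The scaling}
Let $\theta_z$ be affine on each side, equal to $1$ at $z$ and to $0$ at the other corners. Let $m=\lfloor k/3\rfloor$, and let $\Pi_m$ be the $L^2$ projection onto $\Pol_m$ on a side. On a side that ends at $z$, parametrized by $t\in[0,1]$ with $t=0$ at $z$, we define
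\begin{equation}\label{eq:Theta}
(\Theta_zg)(t)=(1-t)\,g(t)+(k+1)\int_0^t(g-\Pi_mg)\,dt'.
\end{equation}
On all other sides we set $\Theta_zg=0$. The terms of degree $k+1$ in \eqref{eq:Theta} cancel on every edge, and the integral vanishes at $t=0$ and $t=1$. Thus $\Theta_z$ maps each of $W^\ell$, $\tW$ and $\hW$ into itself, and
\begin{equation}\label{eq:pu}
\sum_z\Theta_z=I,\qquad\Theta_z1=\theta_z.
\end{equation}
Let $\tW_z$ be the elements of $\tW$ that vanish on the sides not ending at $z$. Let $Q_z$ be the $s$-orthogonal projection of $\tW_z$ onto $\hW_z=\tW_z\cap\hW$. The \emph{star scaling} is
\begin{equation}\label{eq:ED}
\ED=\sum_zQ_z\Theta_z.
\end{equation}
By \eqref{eq:pu} it is a projection of $\tW$ onto $\hW$.

\subsection*{The BDDC and FETI-DP preconditioners}
A choice of primal constraints is a space $\tW_*$ with $\hW\subset\tW_*\subset\tW$. Let $\widehat S$ and $\widetilde S$ be the operators of $s$ on $\hW$ and $\tW_*$. Let $B:\tW_*\to\tW_*/\hW$ be the jump operator, $B^+$ a right inverse of $B$, and $B_D^T=(I-\ED)B^+$. Then
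\[
\mathcal M_{BDDC}=\ED\widetilde S^{-1}\ED^T\quad\text{and}\quad\mathcal M_{FETI}=B_D\widetilde SB_D^T
\]
precondition $\widehat S$ and $B\widetilde S^{-1}B^T$ respectively. For any projection $\ED$ onto $\hW$, the eigenvalues of both preconditioned operators are at least $1$, and the largest one for BDDC is the squared $s$-norm of $\ED$ on $\tW_*$, see \cite{MS1}. The two spectra agree except for the eigenvalue $1$. Hence both condition numbers satisfy
\begin{equation}\label{eq:MS}
\kappa\le2+2\max_{w\in\tW_*}\frac{s(w-\ED w)}{s(w)}.
\end{equation}

\section{Analysis of the two preconditioners}\label{sec:an}

For the local estimates we fix a subdomain $D=\oml$, scaled to unit diameter and containing the origin, and write $X=X^\ell$. We triangulate each element without adding vertices on its boundary, using the given triangulation for the Lagrange type. This produces a triangulation $\Tri$ of $D$, about which nothing is known. Continuous piecewise $\Pol_k$ functions on $\Tri$ belong to $X$. We put $\nabla^\perp=(\partial_2,-\partial_1)$, so that $\nabla^\perp w\cdot n=\partial_\tau w$. At a vertex $\nu$ of $\Tri$ we use polar coordinates $(r,\alpha)$, with unit vectors $e_r$ and $e_\alpha$.

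\subsection{Lifting of coarse functions}
For a continuous piecewise linear $w$ and an interior vertex $\nu$, let
\[
M_\nu(w)=\int_0^{2\pi}\partial_rw(\nu,\alpha)\,d\alpha.
\]
This functional vanishes on affine functions. It is a combination, with positive weights, of the differences $w(\nu')-w(\nu)$ over the neighbors $\nu'$ of $\nu$, see \cite{Fl2}. By the maximum principle, $w$ is determined by its trace and by the numbers $M_\nu(w)$, and these can be prescribed freely.

We use Tutte's theorem in Floater's form \cite{Fl1}. \emph{Suppose that a continuous piecewise affine map sends each interior vertex to a convex combination, with positive weights, of the images of its neighbors. Suppose also that it maps $\partial D$ homeomorphically onto the boundary of a convex polygon, and maps no interior edge into that boundary. Then it is injective.}

\begin{lemma}\label{lem:tutte}
Each $\theta_z$ has a continuous piecewise linear extension $\vartheta_z$ with $\|\vartheta_z\|_{W^{1,\infty}(D)}\lesssim1$. Let $D'$ be a polygon of diameter $\simeq1$ as in Assumption \ref{ass:sub}(i), whose corners $z'$ correspond in order to those of $D$. Then $\Phi=\sum_zz'\vartheta_z$ is a homeomorphism of $D$ onto $D'$, and $\Phi$ and $\Phi^{-1}$ have Lipschitz constants $\lesssim1$.
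\end{lemma}

\begin{proof}
Define $\vartheta_z$ by $M_\nu(\vartheta_z)=0$, so that $0\le\vartheta_z\le1$. For a vector $a$ with $|a|\le c(\gamma)$, the map $x\mapsto x+a\vartheta_z(x)$ moves one corner and leaves the polygon strictly convex. An interior edge does not have both endpoints on one side, so Tutte's theorem applies. The Jacobian $1+a\cdot\nabla\vartheta_z$ is therefore nonzero on every triangle for all such $a$, and $|\nabla\vartheta_z|\le1/c(\gamma)$.

Tutte's theorem applies to $\Phi$ as well. The gradient bound used only that the weights are positive and that affine functions satisfy the equations. Both facts hold for the same weights on the triangulation $\Phi(\Tri)$. Hence the functions $\vartheta_z\circ\Phi^{-1}$ have gradients $\lesssim1$, and so does $\Phi^{-1}=\sum_zz\,\vartheta_z\circ\Phi^{-1}$.
\end{proof}

\begin{lemma}\label{lem:lift}
If $b\in C(\partial D)$ belongs to $\Pol_{m+1}$ on each side, it is the trace of some $U\in X$ with $\|U\|_1\lesssim\|b\|_{1/2,\partial D}$.
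\end{lemma}

\begin{proof}
The function $b$ is a combination of the $\theta_z$ and of the products $\theta_y\theta_z^j$, where $1\le j\le m$ and $y,z$ are the endpoints of a side. Replacing $\theta$ by $\vartheta$ gives a lifting of degree $m+1\le k$, with a constant depending on $k$. This settles the case $k<9$.

Let $k\ge9$ and fix a corner $z$. Take for $D'$ the convex hull of $z'=0$ and of equally spaced points on the unit quarter circle from $(1,0)$ to $(0,1)$, and let $\Phi_z$ be the map of Lemma \ref{lem:tutte}. It carries the restriction of $b$ to the two sides at $z$ onto two sides of the unit square. Extend these data to the other two sides by reflection in the line $x_1+x_2=1$. By the polynomial extension theorem of \cite{BCMP}, they are the trace of a polynomial $P_z$, of degree $m+1$ in each variable, with $\|P_z\|_1\lesssim\|b\|_{1/2}$ uniformly in $m$. The function $U=\sum_z\vartheta_z\,(P_z\circ\Phi_z)$ has trace $b$ and piecewise degree at most $2m+3\le k$.
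\end{proof}

\subsection{Fields with polynomial fluxes}
Consider a field $\xi\in H(\dv;D)$ that is $H^1$ on each triangle and has constant normal component on each edge of $\Tri$. Let $\xi^0$ be the lowest order Raviart--Thomas field with the same normal components. At a vertex $\nu$ put
\[
q_\nu(\alpha)=\xi^0(\nu)\cdot e_\alpha,\qquad W_\nu(\xi)=\int(q_\nu'^2-q_\nu^2)\,d\alpha.
\]
Here $\xi^0(\nu)$ is evaluated in the triangle that contains the direction $\alpha$, and the integral is over the angle of $D$ at $\nu$. The function $q_\nu$ is continuous, because normal components are.

\begin{lemma}\label{lem:id}
For such a field and any $\psi\in C^2(\bar D)$,
\begin{equation}\label{eq:id}
\sum_{T\in\Tri}\int_T\Big(D^2\psi(\xi,\xi)+2\dv\xi\;\xi\cdot\nabla\psi+2\psi\det\nabla\xi\Big)
=\int_{\partial D}\partial_n\psi\,(\xi\cdot n)^2+\sum_\nu\psi(\nu)W_\nu(\xi).
\end{equation}
\end{lemma}

\begin{proof}
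Fix a triangle $T$. The difference $\xi-\xi^0$ is an $H^1(T)$ limit of smooth fields with zero normal component: near a vertex, map $T$ into a quadrant by the Piola transform, reflect and mollify. We may thus assume that $\xi$ is smooth on $\bar T$, and then $\xi=\xi^0$ at the vertices. The integrand is the divergence of
\[
(\xi\cdot\nabla\psi)\,\xi+\psi\big((\dv\xi)\,\xi-(\xi\cdot\nabla)\xi\big).
\]
Since $\xi_n$ is constant on an edge, the normal component of this field is $\xi_n^2\,\partial_n\psi+\partial_\tau(\psi\,\xi_n\xi_\tau)$. On both edges at a vertex $\nu$ we have $\xi_n\xi_\tau=q_\nu q_\nu'$ at $\nu$. Moreover $q_\nu''=-q_\nu$ within the sector $\alpha_0<\alpha<\alpha_1$ of $T$. The vertex therefore contributes
\[
\psi(\nu)\,[q_\nu q_\nu']_{\alpha_0}^{\alpha_1}=\psi(\nu)\int_{\alpha_0}^{\alpha_1}(q_\nu'^2-q_\nu^2)\,d\alpha.
\]
When we sum over $T$, the terms $\xi_n^2\,\partial_n\psi$ cancel on interior edges.
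\end{proof}

Let $Y$ be the space of fields as above that satisfy $\xi\cdot n=0$ on $\partial D$, $\rot\xi=0$ in each triangle, and $\int_0^{2\pi}q_\nu\,d\alpha=0$ at each interior vertex. We give it the broken $H^1$ norm. For $\xi\in Y$ we have $W_\nu(\xi)\ge0$ at every vertex. At interior vertices this is Wirtinger's inequality. At boundary vertices, $q_\nu$ vanishes at both ends of an interval of length at most $\pi$, \emph{because $D$ is convex}. Furthermore $\nabla\xi$ is symmetric, so that $4\det\nabla\xi\le(\dv\xi)^2$. Hence
\begin{equation}\label{eq:bern}
\int_D\Big(D^2\psi(\xi,\xi)+2\dv\xi\;\xi\cdot\nabla\psi+\tfrac12\psi\,(\dv\xi)^2\Big)\ge0\qquad\text{for all }\xi\in Y,\ \psi\ge0.
\end{equation}
The choice $\psi=1-|x|^2$ gives
\begin{equation}\label{eq:unw}
\|\xi\|_0\le3\,\|\dv\xi\|_0\qquad\text{for all }\xi\in Y.
\end{equation}

Let $Y_0$ be the space of lowest order Raviart--Thomas fields in $Y$. Its dimension is at least the number of interior edges minus the number of interior vertices, which is $\#\Tri-1$ by Euler's formula. By \eqref{eq:unw}, $\dv$ maps $Y_0$ bijectively onto the piecewise constants with zero mean. The Neumann problem on a triangle is $H^2$ regular, so $\dv$ is also an isomorphism of $Y$ onto the space $L^2_0(D)$ of functions with zero mean.

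An estimate like \eqref{eq:unw} is the inf-sup condition for Raviart--Thomas elements, which is proved in \cite{KT} under a bound on the circumradii. By itself it would cost a factor $k^2$ in the condition number. To avoid this loss we localize it at the scale $1/k$ by means of weights.

\begin{lemma}\label{lem:weight}
Let $\psi\in C^2(\bar D)$ be positive, and assume that $\chi=1/\psi$ satisfies $D^2\chi\ge\lambda I$ with $\lambda>0$. For every $f\in L^2_0(D)$ there is $\xi\in Y$ such that $\sigma=\psi^2\xi$ satisfies
\[
\dv\sigma=f,\qquad\lambda\int_D\chi^2|\sigma|^2\le\frac12\int_D\chi^3f^2.
\]
\end{lemma}

\begin{proof}
We have $D^2\psi-2\psi^{-1}\nabla\psi\otimes\nabla\psi=-\psi^2D^2\chi$. Completing the square in \eqref{eq:bern} thus gives
\[
\int_D\psi^2D^2\chi(\xi,\xi)\le\frac12\int_D\psi^{-3}\big(\dv(\psi^2\xi)\big)^2\qquad\text{for all }\xi\in Y.
\]
This is the estimate, and it shows that the map $\xi\mapsto\dv(\psi^2\xi)$ from $Y$ to $L^2(D)$ is injective. The map is a compact perturbation of $\xi\mapsto\psi^2\dv\xi$, which is Fredholm of index $-1$. Its range has therefore codimension one. Being contained in $L^2_0(D)$, it equals $L^2_0(D)$.
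\end{proof}

\begin{lemma}\label{lem:poly}
There is an absolute constant $A\ge1$ with the following property. For every odd $n\ge A$, with $\varepsilon=A/n$, there is a polynomial $\psi$ of degree less than $2n$ such that $\chi=1/\psi$ satisfies
\[
\tfrac12\le\frac{\chi(x)}{1+|x|^2/\varepsilon^2}\le2,\qquad D^2\chi(x)\ge\varepsilon^{-2}I\qquad\text{for }|x|\le1.
\]
\end{lemma}

\begin{proof}
The function $S(r)=r^{-1}\sin(n\arcsin(r/2))$ is an even polynomial of degree $n-1$. For $0\le r\le1$ and $j\le2$ it satisfies $|S^{(j)}(r)|\le Cn^{j+1}/(1+nr)$. At the imaginary point $i\varepsilon$,
\[
S(i\varepsilon)=\varepsilon^{-1}\sinh\big(n\operatorname{arsinh}(\varepsilon/2)\big)\ge\varepsilon^{-1}\sinh(A/3).
\]
Let $R(x)=(S(|x|)/S(i\varepsilon))^2$. This is a polynomial in $|x|^2$ that equals $1$ for $|x|^2=-\varepsilon^2$, so $\psi=(1-R)/(1+|x|^2/\varepsilon^2)$ is a polynomial. For $|x|\le1$ and $j\le2$,
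\[
(\varepsilon+|x|)^j\,|D^jR(x)|\le\delta:=CA^4\sinh^{-2}(A/3).
\]
For small $\delta$, the function $\chi=(1+|x|^2/\varepsilon^2)/(1-R)$ therefore has Hessian $\varepsilon^{-2}(2I+O(\delta))$. It remains to take $A$ large.
\end{proof}

We write $RT_{k-1}=\Pol_{k-1}^2+x\,\Pol_{k-1}$. A \emph{Lagrange triangle} is a triangle of $\Tri$ inside an element of Lagrange type.

\begin{lemma}\label{lem:flux}
Let $\sigma_0\in H_0(\dv;D)$, and assume that $f=\dv\sigma_0$ belongs to $\Pol_{k-1}$ on Lagrange triangles. Then there is $\sigma\in H_0(\dv;D)$ with $\dv\sigma=f$, such that $\sigma\cdot n\in\Pol_{k-1}$ on all edges, $\sigma\in RT_{k-1}$ on Lagrange triangles, and
\[
\|\sigma\|_0\lesssim\|\sigma_0\|_0+k^{-1}\|f\|_0.
\]
\end{lemma}

\begin{proof}
Suppose first that the constant may depend on $k$. Solve in $Y_0$ for the piecewise mean of $f$, using \eqref{eq:unw}. On each triangle $T$ add the Piola transform of a field with zero normal trace that solves for the remainder on the reference triangle, chosen in $RT_{k-1}$ if $T$ is a Lagrange triangle. Its $L^2(T)$ norm is at most $C(k)\operatorname{diam}(T)\|f\|_{L^2(T)}$, whatever the shape of $T$. This gives $\|\sigma\|_0\le C(k)\|f\|_0$.

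It remains to treat large $k$ when there are no Lagrange triangles. Choose an odd $n\ge A$ with $k/8\le n\le k/4$, and take $\psi$, $\chi$ and $\varepsilon\simeq1/k$ from Lemma \ref{lem:poly}. Let $\{\omega_j\}$ be the bilinear hat functions of the grid $\varepsilon\mathbb Z^2$ whose supports meet $D$, and pick a point $y_j\in D$ in each support. The functions $f_j=\dv(\omega_j\sigma_0)$ have zero mean and add up to $f$, and
\[
\sum_j\|f_j\|_0^2\lesssim\|f\|_0^2+\varepsilon^{-2}\|\sigma_0\|_0^2.
\]
Apply Lemma \ref{lem:weight} with the weight $\psi(\cdot-y_j)$, and write $\chi_j=\chi(\cdot-y_j)$. Since $\chi_j\simeq1$ on the support of $f_j$, we obtain $\sigma_j$ with $\dv\sigma_j=f_j$ and $\int\chi_j^2|\sigma_j|^2\lesssim\varepsilon^2\|f_j\|_0^2$. On each edge $\sigma_j\cdot n$ is a constant times $\psi(\cdot-y_j)^2$, so its degree is less than $4n\le k$. Finally $\sum_j\chi_j^{-2}\lesssim1$ pointwise. By the Cauchy--Schwarz inequality, $\sigma=\sum_j\sigma_j$ satisfies $\|\sigma\|_0^2\lesssim\varepsilon^2\sum_j\|f_j\|_0^2$.
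\end{proof}

\subsection{Stability of the splitting}

\begin{theorem}\label{thm:split}
Under Assumptions \ref{ass:forms} and \ref{ass:sub}, for every corner $z$ of $\oml$ and every $g\in W^\ell$,
\[
s^\ell(\Theta_zg)\lesssim s^\ell(g)+\rho_\ell\|g\|_{0,\partial\oml}^2.
\]
\end{theorem}

\begin{proof}
Let $u\in X$ have trace $g$. Since $\|u\|_1\lesssim|u|_1+\|g\|_{0,\partial D}$, by \eqref{eq:X} it suffices to find an element of $X$ with trace $\Theta_zg$ and norm $\lesssim\|u\|_1$. We write $\theta=\theta_z$ and $\vartheta=\vartheta_z$. The product $\vartheta u$ has degree $k+1$, and we shall remove its leading terms by a potential of size $1/k$.

\emph{Step 1: a residual that is small in a weak norm.} Let $p\in\Pol_m$ be the projection of $u$ in the $H^1(D)$ seminorm, with the same mean as $u$, and let $\tilde u=u-p$. Galerkin orthogonality and polynomial approximation give the first of the bounds
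\begin{equation}\label{eq:AN}
\Big|\int_D\nabla\tilde u\cdot\nabla Z\Big|\lesssim k^{-1}|u|_1\|\nabla Z\|_1\quad\text{for }Z\in H^2(D),\qquad\|\tilde u\|_0\lesssim k^{-1}|u|_1.
\end{equation}
The second follows by duality, because $D$ is convex. Put $f=\dv(\tilde u\nabla^\perp\vartheta)=\nabla\tilde u\cdot\nabla^\perp\vartheta$. By Lemma \ref{lem:tutte}, $\|f\|_0\lesssim|u|_1$. For $\zeta\in H^1(D)$,
\[
\int_Df\zeta=\int_{\partial D}\tilde u\,\zeta\,\partial_\tau\theta-\int_D\tilde u\,\nabla^\perp\vartheta\cdot\nabla\zeta.
\]
Choose vectors $\beta_y$ so that $\beta=\sum_y\beta_y\vartheta_y$ satisfies $\beta\cdot n=\partial_\tau\theta$ on every side; this imposes two conditions at each corner $y$, and $|\beta_y|\lesssim1$. Let $\Psi\in H^2\cap H^1_0$ solve $\rot\nabla^\perp\Psi=\rot(\zeta\beta)$. Then $\zeta\beta-\nabla^\perp\Psi=\nabla Z$, with $\partial_nZ=\zeta\,\partial_\tau\theta$ and $\|\nabla Z\|_1\lesssim\|\zeta\|_1$. The boundary integral equals $\int_D(\nabla\tilde u\cdot\nabla Z+\tilde u\,\Delta Z)$, and \eqref{eq:AN} yields
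\[
\Big|\int_Df\zeta\Big|\lesssim k^{-1}|u|_1\|\zeta\|_1.
\]
Consequently the mean $\bar f$ is $\lesssim k^{-1}|u|_1$ in modulus. Solving a Neumann problem, we also get $f-\bar f=\dv\sigma_0$ with $\sigma_0\in H_0(\dv;D)$ and $\|\sigma_0\|_0\lesssim k^{-1}|u|_1$.

\emph{Step 2: reduction of the degree.} Let $\sigma$ be the field that Lemma \ref{lem:flux} associates with $\sigma_0$. The field $\tilde u\nabla^\perp\vartheta-\sigma-\frac12\bar fx$ is divergence free. It equals $\nabla^\perp\varphi$ for a function $\varphi$ with zero mean and $\|\varphi\|_1\lesssim k^{-1}|u|_1$. Thus
\begin{equation}\label{eq:phi}
\nabla^\perp\varphi=u\nabla^\perp\vartheta-\eta,\qquad\eta=p\nabla^\perp\vartheta+\sigma+\tfrac12\bar fx.
\end{equation}
We set
\[
v=\vartheta u-(k+1)\varphi,\qquad\text{so that}\qquad\|v\|_1\lesssim\|u\|_1.
\]
On an edge of $\Th$, \eqref{eq:phi} shows that $\partial_\tau\varphi-u\,\partial_\tau\vartheta\in\Pol_{k-1}$. Hence $(k+1)\varphi$ and $\vartheta u$ have the same term of degree $k+1$, and $v\in\Pol_k$ on the edge. On a Lagrange triangle $\eta\in RT_{k-1}$, so $\varphi\in\Pol_{k+1}$. Multiplying \eqref{eq:phi} by $(x_2,-x_1)$ gives $x\cdot\nabla\varphi-u\,x\cdot\nabla\vartheta\in\Pol_k$, and Euler's identity shows again that $v\in\Pol_k$. Since piecewise polynomial traces of $H^1$ functions are continuous, $v\in X$.

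\emph{Step 3: correction of the trace.} On $\partial D$ we have $\sigma\cdot n=0$, so $\partial_\tau\varphi-g\,\partial_\tau\theta\in\Pol_m$ on each side. Comparing with \eqref{eq:Theta}, we see that $b=v|_{\partial D}-\Theta_zg$ belongs to $\Pol_{m+1}$ on each side.

On a side $E$, the map $g\mapsto\int_0^t(g-\Pi_mg)$ has norm $\lesssim1/k$ from $H^1(E)$ to $H^1_0(E)$, by polynomial approximation. By duality it also has norm $\lesssim1/k$ on $L^2(E)$. Interpolation gives the same bound from $H^{1/2}(E)$ to $H^{1/2}_{00}(E)$, and hence $\|\Theta_zg\|_{1/2}\lesssim\|g\|_{1/2}$. Therefore $\|b\|_{1/2}\lesssim\|u\|_1$. With the lifting $U$ of $b$ from Lemma \ref{lem:lift}, the function $v-U$ is the one we need.
\end{proof}

\subsection{Condition number bounds}
We call $\rho$ \emph{quasi-monotone} \cite{DSW} if the following holds at each corner $z$. From every subdomain at $z$, one can pass through sides ending at $z$, without decreasing $\rho_\ell$, to a fixed subdomain at $z$ if $z\in\Omega$, and to one with a side on $\partial\Omega$ if $z\in\partial\Omega$. Constant coefficients are quasi-monotone.

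\begin{theorem}\label{thm:main}
Let $\Th$ be any tessellation, and let Assumptions \ref{ass:forms} and \ref{ass:sub} hold. The condition numbers of BDDC and FETI-DP with the scaling \eqref{eq:ED} satisfy the following bounds.
\begin{enumerate}[(i)]
\item With corner constraints only, $\kappa\lesssim1+\log(Hk^2/h)$ for all $\rho$.
\item If $\rho$ is quasi-monotone and the mean values on the sides are constrained as well, then $\kappa\lesssim1$.
\item For all $\rho$, $\kappa\lesssim1$ after adding at most $n_z$ constraints at each corner $z$. They involve only the jumps on the sides ending at $z$, and come from an eigenproblem on the subdomains at $z$.
\end{enumerate}
The constants depend only on $\gamma$, $c_0$ and $c_1$ if all elements are of virtual type, and also on $k$ otherwise.
\end{theorem}

\begin{proof}
Let $G_z=(I-Q_z)\Theta_z$ and $s_z=\sum_{\ell\in\Nz}s^\ell$. Then $I-\ED=\sum_zG_z$, and $G_zw$ is supported on the subdomains at $z$. By \eqref{eq:MS} and finite overlap, it suffices to compare $s(G_zw)$ with $s_z(w)$.

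Let $c$ be any constant, with $c=0$ if $z\in\partial\Omega$, so that $c\theta_z\in\hW_z$. Let $\bar w^\ell$ be the mean of $w^\ell$ on $\partial\oml$. We apply Theorem \ref{thm:split} to $w^\ell-c$ and use \eqref{eq:pu}. Since $\rho_\ell\|w^\ell-\bar w^\ell\|_0^2\lesssim s^\ell(w^\ell)$, we obtain
\begin{equation}\label{eq:key}
s(G_zw)\le s(\Theta_zw-c\theta_z)\lesssim s_z(w)+\sum_{\ell\in\Nz}\rho_\ell\,|\bar w^\ell-c|^2.
\end{equation}

(i) Take $c=w(z)$. Let $\bar w_e$ be the mean of $w^\ell$ on an edge $e\subset\partial\oml$ at $z$. The Sobolev inequality for polynomials \cite{BCMP} gives $|w(z)-\bar w_e|^2\lesssim(1+\log k)|w^\ell|_{1/2}^2$. Comparing means on arcs of doubling length gives $|\bar w_e-\bar w^\ell|^2\lesssim(1+\log(H/h))|w^\ell|_{1/2}^2$.

(ii) If $\oml$ and $\Omega^j$ share a side, the constraint gives $|\bar w^\ell-\bar w^j|\lesssim|w^\ell|_{1/2}+|w^j|_{1/2}$. If $\oml$ has a side on $\partial\Omega$, then $|\bar w^\ell|\lesssim|w^\ell|_{1/2}$. For $z\in\Omega$ let $c$ be the mean on the fixed subdomain. Summing along the paths in the definition of quasi-monotonicity, we bound the last term of \eqref{eq:key} by $s_z(w)$.

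(iii) Restrict $\tW$ to the subdomains at $z$. The kernel of $s_z$ contains at most the constants, and $G_z$ vanishes on it. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $s(G_z\cdot,G_z\cdot)$ with respect to $s_z$, modulo this kernel, with eigenvectors $\phi_j$. The conditions $\bar w^\ell=w(z)$ for $\ell\in\Nz$ define a subspace of codimension at most $n_z$, on which \eqref{eq:key} gives $s(G_zw)\lesssim s_z(w)$. By the min-max principle $\lambda_{n_z+1}\lesssim1$. Impose the constraints $s(G_zw,G_z\phi_j)=0$ for $j\le n_z$. They imply $s(G_zw)\le\lambda_{n_z+1}s_z(w)$. They hold whenever $w$ has no jump on the sides ending at $z$, because then $G_zw=0$.
\end{proof}

Let $V_z$ be the functions in $V_h$ supported in the union of the subdomains at $z$. Let $V_0$ be spanned by the discrete harmonic extensions of the $\theta_z$, for $z\in\Omega$.

\begin{corollary}\label{cor:schwarz}
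If, in addition, $\rho$ is quasi-monotone, then the additive Schwarz method for $a_h$ with exact solves on $V_0$ and on the $V_z$ has condition number $\lesssim1$.
\end{corollary}

\begin{proof}
By finite overlap we only need a stable decomposition \cite[Chapter 2]{TW}. Functions supported in one subdomain are orthogonal to discrete harmonic ones and belong to some $V_z$, so it suffices to decompose $w\in\hW$. With the constants $c=c_z$ from the proof of (ii), write
\[
w=\sum_zc_z\theta_z+\sum_z(\Theta_zw-c_z\theta_z).
\]
By \eqref{eq:key} the local terms have total energy $\lesssim s(w)$. The coarse term is then bounded by the triangle inequality and finite overlap.
\end{proof}

\subsection{The deluxe scaling}
We now turn to the standard method. For a side $E$ of $D$, let $g_E$ equal $g$ minus its linear interpolant on $E$, and $0$ on the other sides.

\begin{lemma}\label{lem:edge}
If $k=1$, then $s^\ell(g_E)\lesssim(H_\ell/h_\ell)\,s^\ell(g)$ for all $g\in W^\ell$.
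\end{lemma}

\begin{proof}
A form $b^K$ of virtual type is a limit of forms of Lagrange type. Indeed, approximate the harmonic extensions by piecewise linear functions with the same traces. Then push the new boundary nodes of each edge slightly inwards, onto a strictly convex arc, and triangulate the resulting thin lens. On the lens, extend the boundary data constantly in the normal direction. As our constants do not depend on the triangulation, we may assume that $X$ is the piecewise linear space on $\Tri$.

Write $h=h_\ell$, and let $d(x)$ be $h$ plus the distance from $x$ to the nearest corner. Call \emph{end pieces} the segments of length $h/2$ at both ends of every side. Using regularized distances, choose $0\le\omega\le1$ with $|D^j\omega|\lesssim d^{-j}$ for $j\le2$, such that, outside the end pieces, $\omega=1$ near $E$ and $\omega=0$ near the other sides.

We also need a weight $\psi$ that vanishes at the corners and satisfies, with $\mathsf A=-D^2\psi$,
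\begin{equation}\label{eq:psi}
|\nabla\psi|\lesssim1,\qquad0\le\psi\lesssim d,\qquad(1+hd^{-2})I\lesssim\mathsf A\lesssim h^{-1}I.
\end{equation}
Let $\delta_j$ be the distance to the line of the $j$-th side. Let $l_y$ be the affine function that vanishes at the corner $y$ and whose gradient is the outward unit bisector there. Take
\[
\psi=h\sum_j\log(1+\delta_j/h)+C-\sum_yc_ye^{\Lambda l_y}.
\]
For large $\Lambda=\Lambda(\gamma)$ the matrix $(e^{\Lambda l_y(y')})$ is close to the identity. So, for large $C=C(\gamma)$, we can choose $c_y\simeq1$ to make $\psi$ vanish at the corners. The bounds on $\nabla\psi$ and $\mathsf A$ follow by differentiation, and $\psi\ge0$ by concavity.

Let $u\in X$ have trace $g$. Define $v\in X$ by $v|_{\partial D}=g_E$ and $M_\nu(v)=\omega(\nu)M_\nu(u)$ at interior vertices. We claim that
\[
\psi(\nu)\,W_\nu\big(\nabla^\perp(v-\omega(\nu)u)\big)\ge0\qquad\text{at every vertex }\nu.
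\]
At interior vertices this is Wirtinger's inequality, since $q_\nu=-\partial_r(v-\omega(\nu)u)$ has mean zero. At corners $\psi=0$. At the other boundary vertices, $v-\omega(\nu)u$ is affine along the side. Measuring $\alpha$ from the side, $q_\nu$ is thus a multiple of $\cos\alpha$ plus a function $q_0$ that vanishes at $0$ and $\pi$. An integration by parts gives $W_\nu=\int_0^\pi(q_0'^2-q_0^2)\ge0$.

Expand these quadratic forms, sum over $\nu$, and use the polarization of \eqref{eq:id} with the weights $\psi$, $\psi\omega$ and $\psi\omega^2$. With $\zeta=\partial_\tau g_E-\omega\,\partial_\tau g$ we get
\begin{multline*}
\int_D\mathsf A(\nabla^\perp v,\nabla^\perp v)\le\int_D\Big(D^2(\psi\omega^2)(\nabla^\perp u,\nabla^\perp u)-2D^2(\psi\omega)(\nabla^\perp u,\nabla^\perp v)\Big)\\
-\int_{\partial D}\big(\partial_n\psi\,\zeta^2-2\psi\,\partial_n\omega\,\partial_\tau g\,\zeta\big).
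\end{multline*}
We have $D^2(\psi\omega^j)=-\omega^j\mathsf A+O(1/d)$. By \eqref{eq:psi} and Young's inequality, the integral over $D$ on the right is at most half of the left-hand side plus $Ch^{-1}|u|_1^2$.

The slope $\mu$ of the interpolant of $g$ on $E$ satisfies $\mu^2\lesssim(1+\log(1/h))|u|_1^2$, as in the proof of Theorem \ref{thm:main}(i). Outside the end pieces, $\partial_n\omega=0$ and $|\zeta|\le|\mu|$. On the end pieces, $|\psi\,\partial_n\omega|\lesssim1$ and $|\partial_\tau g|\lesssim h^{-1}|u|_1$, because $g$ is affine on an edge of length at least $h$. The boundary integral is therefore also $\lesssim h^{-1}|u|_1^2$. Since $\mathsf A\gtrsim I$, we conclude that $|v|_1^2\lesssim h^{-1}|u|_1^2$.
\end{proof}

\begin{theorem}\label{thm:deluxe}
Let $k=1$, let $\Th$ be any tessellation, and let Assumptions \ref{ass:forms} and \ref{ass:sub} hold. BDDC and FETI-DP with corner constraints and the deluxe scaling satisfy $\kappa\lesssim H/h$ for all $\rho$.
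\end{theorem}

\begin{proof}
For the deluxe scaling, $w-\ED w$ is a sum over the interior sides $E=\partial\oml\cap\partial\Omega^j$. The term of $E$ is the pair of least energy among those supported in the interior of $E$ that have the same jump as $w$. The pair $(w^\ell_E,w^j_E)$ is admissible, because $w^\ell$ and $w^j$ agree at the endpoints of $E$. Apply Lemma \ref{lem:edge} and \eqref{eq:MS}.
\end{proof}

\section{Realizing the preconditioner}\label{sec:alg}

None of the auxiliary objects of Section \ref{sec:an} is computed. With respect to the implementation in \cite{BPP}, only the scaling and the optional constraints change.

The operator $\Theta_z$ acts on each side separately. It requires $m+1$ moments and a running sum of integrals over the edges, and its cost is linear in the number of edges. For $k=1$ it reads $(1-t)g+2\int_0^t(g-\bar g)$, where $\bar g$ is the mean on the side.

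Let $S_z^\ell$ be the principal submatrix of the local Schur complement that corresponds to the free nodes on the two sides of $\oml$ at $z$, without their far endpoints. Let $R_z^\ell$ restrict the free nodes of the star of $z$ to those of $\oml$. Then
\[
Q_z\mathbf w=\Big(\sum_{\ell\in\Nz}(R_z^\ell)^TS_z^\ell R_z^\ell\Big)^{-1}\sum_{\ell\in\Nz}(R_z^\ell)^TS_z^\ell\,\mathbf w^\ell .
\]
This is the deluxe formula with a star in place of a side. One matrix is factored per corner. For square subdomains it has about the size of a local Schur complement.

\section{Counterexamples}\label{sec:ex}

We first show that Theorem \ref{thm:deluxe} is sharp. We say that a scaling \emph{acts side by side} if $\ED w=w$ at the corners and $\ED w$ on a side depends only on the two traces of $w$ on that side. This includes the scaling of \cite{BPP}, stiffness scaling and deluxe scaling.

\begin{proposition}\label{prop:needle}
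Let $\Omega=(-1,1)^2$ be split into four unit squares, let $\rho=1$, and let $h=1/(2n)$ with $n\ge2$. There is a triangulation with uniform interface nodes of spacing $h$ on which, for linear elements, BDDC with corner constraints and any scaling that acts side by side has $\kappa\ge c/h$.
\end{proposition}

\begin{proof}
We mesh $\Omega^1=(0,1)^2$ and reflect in the axes. Outside $[0,\frac12]^2$ the mesh is uniform. Inside, it contains the triangles with base $p=(h,0)$, $q=(0,h)$ and apexes $(0,0)$ and $(\frac12,\frac12)$. The second one is a needle, and it gives $s^1(g)\ge ch^{-1}(g(p)-g(q))^2$.

Let $u$ equal $0$ at the origin and $1$ at the other nodes of $[0,\frac12]^2$, and let it decrease to $0$ on $\partial\Omega$ with bounded gradient. Its energy is bounded. Let $w_1\in\tW$ be its trace on $\partial\Omega^1$, extended by zero. Let $w_2$ be the reflection of $w_1$ into the square $\Omega^2$ that shares $p$ with $\Omega^1$. On the common side $w_1+w_2$ is single valued, so $(\ED w_1)(p)+(\ED w_2)(p)=1$. Suppose that the first term is at least $\frac12$; the other case is symmetric. Since $\ED w_1$ vanishes on the other interior side of $\Omega^2$, the needle in $\Omega^2$ gives $s(\ED w_1)\ge c/h$. Hence the largest eigenvalue is at least $c/h$.

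The solution in $\tW$ for a point load at the origin is single valued by symmetry. It is therefore an eigenvector with eigenvalue $1$.
\end{proof}

Next we test the hypotheses of Corollary \ref{cor:schwarz}, using bands of flat elements. Such bands are known to cause locking \cite{BA,Q}. Split $(0,1)^d$ into $N^d$ cubes of side $H$, each with a uniform grid of spacing $h=H/n$, where $N,n\ge4$. A \emph{ladder} consists of the nodes $L_i=L_0+ihe_1$ and $U_i=L_i+he_2$, for $0\le i\le2n$. We can place $M\ge cN^dn^{d-1}$ ladders at mutual distance at least $2h$, with no node on $\partial\Omega$ or on an interface parallel to $e_1$. We deform the mesh at each ladder in one of three ways, depending on a small $\varepsilon>0$. In all cases $\rho=1$ and $k=1$.

\begin{enumerate}[(a)]
\item \emph{Jagged interfaces.} Let $d=2$. Use linear elements, with diagonals parallel to $L_{i+1}U_i$, and move $U_i$ to $L_i+(h/2,\varepsilon)$. The subdomains move with their nodes and differ from squares by less than $2h$.
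\item \emph{Unscaled stabilization.} Let $d=2$. Use virtual elements on the quadrilaterals, with the form of Proposition \ref{prop:scaled} but without the factor $h_K^2/|K|$, and move $U_i$ to $L_i+(0,\varepsilon)$. The subdomains remain squares.
\item \emph{Three dimensions.} Let $d=3$. Use linear elements, splitting each cell into twelve tetrahedra around its center. Move $L_i$ by $(-1)^i\varepsilon e_3$ and $U_i$ by the opposite vector. On each face of the ladder, the upper cell uses the raised diagonal and the lower cell the other one, and a sliver fills the gap. The subdomains remain cubes.
\end{enumerate}

\begin{proposition}\label{prop:ladder}
In each of these cases, replace $V_0$ by any spaces $V_0^\varepsilon$ of dimension less than $M$. The condition number of the additive Schwarz method tends to infinity as $\varepsilon\to0$.
\end{proposition}

\begin{proof}
Fix $N$ and $n$, identify functions with nodal vectors, and let $\Delta_i=v(U_i)-v(L_i)$. Each flat element contributes a bounded nonnegative form, plus a term of order $\varepsilon^{-1}$ that penalizes one linear relation. In (a) the relations say that the values at $L_0,U_0,L_1,U_1,\dots$ form an arithmetic progression. In (b) they say $\Delta_{i+1}=-\Delta_i$, and in (c) $\Delta_{i+1}=\Delta_i$. The other elements contribute a bounded and uniformly positive definite form.

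Let $Z$ be the space of vectors that satisfy all the relations. The $M$ functionals $\Delta_0$, one for each ladder, are linearly independent on $Z$. They vanish on every $Z\cap V_z$, because a ladder is too long to fit in the support of $V_z$, and on $Z$ the modulus of $\Delta_i$ does not depend on $i$.

Suppose that the condition number is bounded along a sequence $\varepsilon\to0$. The largest eigenvalue is at least $1$, so the smallest is bounded below. Each $v\in Z$ has bounded energy, and therefore splits into a coarse term and local terms of bounded energy. Along a subsequence, $V_0^\varepsilon$ converges to a space $V_0^0$ of dimension less than $M$. Passing to the limit, we get $Z\subset V_0^0+\sum_z(Z\cap V_z)$. Applying the $M$ functionals gives $\dim V_0^0\ge M$, a contradiction.
\end{proof}

\begin{remark}
In case (a), cutting the triangles along the sides of the exact squares and triangulating the pieces restores the uniform bound of Corollary \ref{cor:schwarz}. On degenerate meshes, straight cuts through the elements can thus be better than a partition that follows the mesh.

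Our results concern only the solution of the discrete problem, whose accuracy may be poor on such meshes. We do not know whether the constants for Lagrange elements are uniform in $k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFW} D.~N. Arnold, R.~S. Falk, R. Winther, Finite element exterior calculus, homological techniques, and applications, Acta Numer. 15 (2006), 1--155.

\bibitem{BA} I. Babu\v ska, A.~K. Aziz, On the angle condition in the finite element method, SIAM J. Numer. Anal. 13 (1976), 214--226.

\bibitem{BCMP} I. Babu\v ska, A. Craig, J. Mandel, J. Pitk\"aranta, Efficient preconditioning for the $p$-version finite element method in two dimensions, SIAM J. Numer. Anal. 28 (1991), 624--661.

\bibitem{basic} L. Beir\~ao da Veiga, F. Brezzi, A. Cangiani, G. Manzini, L.~D. Marini, A. Russo, Basic principles of virtual element methods, Math. Models Methods Appl. Sci. 23 (2013), 199--214.

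\bibitem{Bern} S. Bernstein, Sur la g\'en\'eralisation du probl\`eme de Dirichlet II, Math. Ann. 69 (1910), 82--136.

\bibitem{BPP} S. Bertoluzza, M. Pennacchio, D. Prada, BDDC and FETI-DP for the virtual element method, Calcolo 54 (2017), 1565--1593.

\bibitem{BPP3} S. Bertoluzza, M. Pennacchio, D. Prada, FETI-DP for the three dimensional virtual element method, SIAM J. Numer. Anal. 58 (2020), 1556--1591.

\bibitem{BKLW} T. Bevilacqua, A. Klawonn, M. Lanser, A. Wasiak, Two-level additive Schwarz preconditioners with GDSW coarse spaces for high-order discretizations in 2D, arXiv:2610.18502.

\bibitem{BoL} S.~G. Bobkov, M. Ledoux, Weighted Poincar\'e-type inequalities for Cauchy and other convex measures, Ann. Probab. 37 (2009), 403--427.

\bibitem{BL} H.~J. Brascamp, E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. 22 (1976), 366--389.

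\bibitem{Calvo} J.~G. Calvo, An overlapping Schwarz method for virtual element discretizations in two dimensions, Comput. Math. Appl. 77 (2019), 1163--1177.

\bibitem{Doh} C.~R. Dohrmann, A preconditioner for substructuring based on constrained energy minimization, SIAM J. Sci. Comput. 25 (2003), 246--258.

\bibitem{DW} C.~R. Dohrmann, O.~B. Widlund, A BDDC algorithm with deluxe scaling for three-dimensional $H(\mathrm{curl})$ problems, Comm. Pure Appl. Math. 69 (2016), 745--770.

\bibitem{DSW} M. Dryja, M.~V. Sarkis, O.~B. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, Numer. Math. 72 (1996), 313--348.

\bibitem{DLL} M. Duprez, V. Lleras, A. Lozinski, Finite element method with local damage on the mesh, arXiv:1808.06350.

\bibitem{Far} C. Farhat, M. Lesoinne, P. Le Tallec, K. Pierson, D. Rixen, FETI-DP: a dual-primal unified FETI method, part I, Internat. J. Numer. Methods Engrg. 50 (2001), 1523--1544.

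\bibitem{Fl1} M.~S. Floater, One-to-one piecewise linear mappings over triangulations, Math. Comp. 72 (2003), 685--696.

\bibitem{Fl2} M.~S. Floater, Mean value coordinates, Comput. Aided Geom. Design 20 (2003), 19--27.

\bibitem{Gr} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

\bibitem{KRW} A. Klawonn, O. Rheinbach, O.~B. Widlund, An analysis of a FETI-DP algorithm on irregular subdomains in the plane, SIAM J. Numer. Anal. 46 (2008), 2484--2504.

\bibitem{KT} K. Kobayashi, T. Tsuchiya, Error analysis of Crouzeix--Raviart and Raviart--Thomas finite element methods, arXiv:1712.06242.

\bibitem{MS2} J. Mandel, B. Soused\'ik, Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods, Comput. Methods Appl. Mech. Engrg. 196 (2007), 1389--1399.

\bibitem{MS1} J. Mandel, B. Soused\'ik, BDDC and FETI-DP under minimalist assumptions, Computing 81 (2007), 269--280.

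\bibitem{PBPL} D. Prada, S. Bertoluzza, M. Pennacchio, M. Livesu, FETI-DP preconditioners for the virtual element method on general 2D meshes, in Numerical Mathematics and Advanced Applications ENUMATH 2017, Springer, 2019.

\bibitem{Q} A. Quiriny, J. Lambrechts, N. Mo\"es, V. Ku\v cera, J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301.

\bibitem{Smith} B.~F. Smith, An optimal domain decomposition preconditioner for the finite element solution of linear elasticity problems, SIAM J. Sci. Statist. Comput. 13 (1992), 364--378.

\bibitem{TV} A. Toselli, X. Vasseur, A numerical study on Neumann--Neumann and FETI methods for $hp$ approximations on geometrically refined boundary layer meshes in two dimensions, Comput. Methods Appl. Mech. Engrg. 192 (2003), 4551--4579.

\bibitem{TW} A. Toselli, O.~B. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

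\bibitem{Tutte} W.~T. Tutte, How to draw a graph, Proc. London Math. Soc. 13 (1963), 743--767.

\end{thebibliography}

\end{document}
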